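# Neural Multivariate Regression: Optimal Guarantees for Arbitrarily Constrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unconstrained Feature Model (UFM) gives a closed formula for the training error of neural multivariate regression, assuming that the network can produce any features. We remove this assumption. We let the hidden units come from an arbitrary class and regularize them by a log-determinant, so that training amounts to whitening the targets across examples. Every stationary network then satisfies an oracle inequality that reduces exactly to the UFM formula when the features are unconstrained. The inequality assumes nothing about the inputs or the units. It depends only on the conditioning $\kappa$ of the last layer of the competing network.

With $n$ noisy tasks, $M$ examples and a teacher that uses $k$ of $p$ available units, this gives error $O(\kappa\sigma^2k(n+\log p)/M)$ in polynomial time, with no incoherence or restricted eigenvalue condition. If the teacher's last layer is random, polylogarithmically many tasks suffice, however large $k$ is: a polynomial-time algorithm matches, up to a constant, the error $\sigma^2kn/M$ of an oracle that is told the teacher's units. In contrast, finding a comparably small network for one task is NP-hard in the worst case, and the usual regularizer can be limited to the rate $M^{-1/2}$. Finally, whitening across tasks removes $\kappa$ from the number of units needed.

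## 1 Introduction

A network with a vector output solves several regression tasks with one set of features. Its performance is hard to predict for two reasons: the inputs and the architecture restrict which features are available, and training may stop at a point that is not a global minimum.

The Unconstrained Feature Model (UFM) [1, 2] sets both difficulties aside by treating the features as free variables and studying global minima. Andriopoulos, Basnet, Guevara, Guo and Ross [3] showed that the training mean-squared error (MSE) is then $\sum_i\min\{\lambda_i,c\}$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the target covariance and $c$ is the regularization constant. They used this formula to compare multi-task with single-task models and to study target whitening. They also found that it underestimates the error of real networks, and asked for tractable refinements and for a theory of generalization.

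Our starting point is another way of writing their formula:

$$\sum_i\min\{\lambda_i,c\}=\min_{k\ge0}\big\{\text{MSE of the best network with $k$ hidden units}+ck\big\}.\tag{1}$$

The right-hand side still makes sense for constrained features. It then becomes best-subset selection, which is statistically optimal but computationally hard. In the UFM, however, the best $k$ units can be given orthogonal output weights. We show that a quantitative form of this property is enough to make the constrained problem tractable. This lets us return to the two subjects of [3]:

1. **Multi-task versus single-task models.** With constrained features, can joint training achieve something that no efficient single-task method can?
2. **Whitening.** Does it improve the error on the underlying function, and not only the training error?

We prove the following, for all inputs.

- **The UFM formula survives constraints (Theorem 3.2).** Under a whitening loss, every stationary network does at least as well as the right-hand side of (1) with $k$ replaced by $\kappa k$. The factor $\kappa$ equals one for orthogonal output weights.
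- **Diverse tasks give optimal rates (Theorem 4.1).** For bounded $\kappa$, every stationary network attains the error rate of best-subset selection, however correlated the units are. A single task does not allow this, and neither does the unwhitened loss (Theorem 4.4).
- **Few tasks suffice (Theorem 4.3).** For random output weights, polylogarithmically many tasks give the rate of an oracle that knows the true units.
- **Whitening across tasks removes $\kappa$ from the width (Theorem 5.1).** The remaining dependence of the error on $\kappa$ has the best possible exponent (Theorem 5.2).

Our algorithms take polynomial time when the class of units is finite and listed explicitly. For an infinite class, such as all ReLU neurons, the guarantees for stationary networks still hold. Each training step then requires a search over one neuron, which can be hard in high dimension.

## 2 Related work

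The UFM was applied to regression in [4]. Recent work studies regression collapse in earlier layers [5] and in federated training [6]. Súkeník, Lampert and Mondelli [7] justify the UFM for global minima of very deep residual networks, where the features become effectively free. We make no expressivity assumption.

Weight decay in a shallow multi-output network is a group lasso over neurons [8]. The group lasso attains the minimax rate for jointly sparse regression under a restricted eigenvalue condition [9]. Analyses of greedy selection [10] and of random coefficients [11] also require well-conditioned features. For one task, there is strong evidence that efficient algorithms need some such condition [12, 13, 14]. Positive results exploit structured covariances [15] or a random support [16]. Here both the features and the support are arbitrary.

The closest work concerns multiple measurement vectors. Our loss is the evidence objective of sparse Bayesian learning [17], with a free multiplier. Wipf and Rao [18] showed that its multi-task version avoids bad stable fixed points when there is no noise and the coefficient rows are orthogonal, under only a linear independence condition on the dictionary. Rank-aware methods, which orthonormalize the targets, likewise give exact recovery without noise [19]. The guarantees with noise that we know of use restricted isometry conditions or random dictionaries [20, 21]. To our knowledge, Theorems 4.1 and 4.3 are the first optimal-rate, polynomial-time guarantees for noisy multi-task regression over an arbitrary dictionary.

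Full-rank output layers also underlie algorithms for two-layer ReLU networks with Gaussian or symmetric inputs [22, 23]. Among our tools, the use of an idle unit to certify stationarity follows [24], and the pruning identity is from the literature on determinantal sampling [25]. The updates in Section 4.2 resemble those of parallel solvers for positive linear programs [26].

## 3 A loss motivated by the UFM

We observe $M$ examples $(x_j,y_j)\in\mathbb R^D\times\mathbb R^n$ and put $Y=M^{-1/2}[y_1\cdots y_M]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $C$ for absolute constants.

Fix a class $\mathcal F$ of real functions on $\mathbb R^D$. A *unit* is a real multiple of a vector $M^{-1/2}(f(x_1),\dots,f(x_M))^T$ with $f\in\mathcal F$. For example, $\mathcal F$ may consist of the ReLU neurons $(w^Tx+b)_+$, of deep subnetworks with a fixed architecture, or of a finite bank of pretrained features.

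A *network* is a pair $(W,H)$ in which $H$ has finitely many rows, all of them units. Its training MSE is $\|WH-Y\|^2$. After rescaling, and omitting the output bias, the feature-regularized loss of [3] is

$$\mathcal L_{\rm features}=\|WH-Y\|^2+\|W\|^2+c\|H\|^2.\tag{2}$$

The UFM is the case in which every vector is a unit. We instead train with

$$\mathcal L_{\rm white}=\|WH-Y\|^2+\|W\|^2+c\log\det(I+HH^T).\tag{3}$$

Put $K=H^TH$ and $\Omega=(I+K)^{-1}$, both of size $M\times M$. Write $\langle X,X'\rangle_\Omega=\operatorname{tr}(X\Omega X'^T)$, with norm $\|\cdot\|_\Omega$, and $|\phi|_\Omega^2=\phi^T\Omega\phi$. The optimal last layer is the ridge solution, for which

$$W=Y\Omega H^T,\qquad WH=Y(I-\Omega),\qquad \mathrm{MSE}+\|W\|^2=\|Y\|_\Omega^2.\tag{4}$$

We always use this $W$. The loss becomes

$$J(K)=\|Y\Omega^{1/2}\|^2-c\log\det\Omega.$$

If $\Omega$ were free and $Y^TY$ invertible, the minimizer would be $\Omega^{1/2}\propto(Y^TY)^{-1/2}$. The network is thus trained to whiten its targets across examples, as far as its units allow.

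### 3.1 Closed-form bounds

The *score* of a nonzero unit $\phi$ is $|Y\Omega\phi|^2/|\phi|_\Omega^2$. Let $\rho$ be the supremum of the scores, and let $d_{\rm eff}=\operatorname{tr}(I-\Omega)$ be the *effective width*. At $t=0$,

$$\tfrac{d}{dt}J(K+t\phi\phi^T)=c|\phi|_\Omega^2-|Y\Omega\phi|^2,\qquad \tfrac{d}{dt}J((1+t)K)=c\,d_{\rm eff}-\|W\|^2.$$

**Definition 3.1.** A network is *stationary* if $\rho\le c$ and $c\,d_{\rm eff}=\|W\|^2$. It is *near-stationary* if $\r\le2c$ and $c\,d_{\rm eff}\le2\|W\|^2+2c$.

Stationarity says that neither switching on a new unit nor rescaling the features helps to first order. In particular, every local minimizer of (3) with a zero row in $H$ is stationary.

We compare against $k$-unit networks $F=\sum_{i=1}^ka_i\phi_i^T$, scaled so that $|a_i|=1$. With $A=[a_1\cdots a_k]$, define

$$\kappa=1/\lambda_{\min}(A^TA)\ \ge1 .$$

This number depends neither on the sizes of the units nor on their correlations. We consider only networks with finite $\kappa$, which forces $n\ge k$. Section 4.2 lifts this restriction. For $F=0$ we set $\kappa k=0$.

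**Theorem 3.2.** *For all inputs, targets and classes $\mathcal F$, every stationary network satisfies*

$$\mathrm{MSE}+c\,d_{\rm eff}\ \le\ \inf_F\big\{\|Y-F\|^2+c\,\kappa k\big\}.\tag{5}$$

*It also satisfies $\mathrm{MSE}+c\,d_{\rm eff}\le\inf\mathcal L_{\rm features}$. If every vector is a unit and the targets are centered, both sides of (5) equal $\sum_i\min\{\lambda_i,c\}$.*

So every stationary point of a nonconvex loss competes with an exhaustive search over networks with well-conditioned last layers. The unconstrained case shows that the constants in (5) are sharp.

### 3.2 Finding and pruning stationary networks

**Algorithm 1.** Start from $K=0$ and repeat.

1. If $\rho>2c$, pick a unit $\phi$ whose score exceeds $\max\{2c,\rho/2\}$, and append the row $\phi^T/|\phi|_\Omega$ to $H$.
2. Otherwise, if $c\,d_{\rm eff}>2\|W\|^2+2c$, multiply $K$ by $2/3$.
3. Otherwise stop.

**Theorem 3.3.** *(i) For every $F$ with $k\ge1$, Algorithm 1 stops at a near-stationary network within*

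$$C\big(\kappa k\log(2+\|Y\|^2/c)+\|Y-F\|^2/c\big)$$

*steps.*

*(ii) Suppose the class is finite, with nonzero units $\psi_1,\dots,\psi_p$, and $H$ has rows $g_j\psi_j^T$. From any initial point with all $g_j\ne0$, gradient flow on $J$ in the variables $g_j$ converges to a stationary network.*

The effective width can be turned into an actual width. Draw a set $T$ of rows of $H$ with probability proportional to $\det(H_TH_T^T)$; this takes polynomial time [27]. Let $P_T$ be the orthogonal projector onto their span. The *pruned network* is the least-squares fit $YP_T$.

**Lemma 3.4** (see [25])**.** *We have $\mathbb E P_T=I-\Omega$. Hence the pruned network has expected width $d_{\rm eff}$, expected prediction $WH$, and expected training MSE $\|Y\|_\Omega^2$.*

## 4 Multi-task vs single-task models

Now let $Y=F_0+G$, where $F_0$ contains the noiseless targets. The label noise is independent $N(0,\sigma^2)$, so the entries of $G$ have variance $\sigma^2/M$.

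### 4.1 Optimal rates from diverse tasks

Let $\nu$ be the smallest number such that $\|GP\|^2\le\nu s$ whenever $P$ projects onto the span of $s\ge1$ units.

**Theorem 4.1.** *If $c\ge144\nu$, every near-stationary network satisfies*

$$\|WH-F_0\|^2+c\,d_{\rm eff}\ \le\ 220\inf_{F:\,k\ge1}\big\{\|F-F_0\|^2+c\,\kappa k\big\}.$$

*The same holds with $\mathbb E_T\|YP_T-F_0\|^2$ in place of $\|WH-F_0\|^2$. Moreover, with probability at least $1-\delta$,*

$$\nu\le\frac{\sigma^2}{M}\times\begin{cases}2n+4\log(2p/\delta)&\text{for a class of $p$ functions},\\ C\big((n+D)\log(2nM)+\log(2/\delta)\big)&\text{for ReLU neurons}.\end{cases}$$

For a $k$-unit teacher from a finite class, and fixed $\delta$, the resulting error is

$$O\!\left(\frac{\kappa\sigma^2k(n+\log p)}{M}\right).$$

The minimax rate for jointly sparse regression is $\sigma^2k(n+\log(ep/k))/M$, even when the features are well conditioned [9]. We match this rate for bounded $\kappa$ and, say, $k\le p^{0.99}$. Since $\|G\|^2/c=O(M)$ with high probability, Algorithm 1 takes polynomially many steps. It needs to know neither $k$ nor $\kappa$.

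The bound extends to new inputs.

**Corollary 4.2.** *Let the inputs be i.i.d. from any distribution. Let the teacher be a $k$-unit ReLU network whose output has norm at most $R$ almost surely. Take $c=C\sigma^2(n+D)\log(2nM)/M$, prune any near-stationary ReLU network, and project its output onto the ball of radius $R$. With probability at least $0.9$, its excess test MSE is at most*

$$C(\sigma^2+R^2)\,\frac{\kappa k(n+D)\log(2nM)}{M}.$$

Up to the factor $\kappa$ and a logarithm, this is the teacher's parameter count divided by the sample size. The teacher's neurons may be arbitrarily close to one another.

### 4.2 Optimal rates from few tasks

Networks usually have more hidden units than outputs. In that case $\kappa$ is infinite, but randomness in the last layer can take its place.

Let the class consist of $p$ functions, with nonzero units $\psi_1,\dots,\psi_p$. Let row $t$ of $F_0$ be $\sum_{i=1}^k\xi_{ti}\phi_i^T$, where the $\phi_i$ are arbitrary unknown units. Assume that the vectors $\xi_t\in\mathbb R^k$ are independent of each other and of the noise, and that:

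- $\mathbb E\,\xi_t\xi_t^T\preceq\Lambda I$, where $\Lambda\ge1$;
- each coordinate of $\xi_t$ has conditional density at most $1/4$ given the others.

The constant $1/4$ only fixes the scale of the $\phi_i$. Independent centered Gaussian output weights, with an arbitrary variance for each unit, give $\Lambda=3$. Arbitrary weights in $[-1,1]$, perturbed independently and uniformly on $[-\eta,\eta]$ with $\eta\le1$, give $\Lambda=16k/\eta^2$.

The learner knows $\sigma>0$ and a number $S\ge2$ such that $|\phi_i|^2\le S\sigma^2/M$ for all $i$.

**Theorem 4.3.** *If $n\ge C\log^3(pS)$, Algorithm 2 below uses $\operatorname{poly}(M,n,p)$ arithmetic operations and returns a network $\hat F$ with*

$$\mathbb E\|\hat F-F_0\|^2\le277\,\Lambda\,\frac{\sigma^2kn}{M}.$$

Least squares on $k$ known, linearly independent units has error exactly $\sigma^2kn/M$. For bounded $\Lambda$, not knowing the units therefore costs only a constant factor. The number of tasks required does not depend on $k$.

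**Algorithm 2.** Put $L=\lceil\log_2S\rceil$, $r=\lceil\log_2(2p)\rceil$ and $m=\lceil32\log(4pLr(S+p))\rceil$. A *stage* with threshold $\theta$ starts from a matrix $K_0$, with $\Omega_0=(I+K_0)^{-1}$, and does the following.

- Set $\gamma_j=1/(p|\psi_j|^2_{\Omega_0})$. Throughout the stage, $K=K_0+\sum_j\gamma_j\psi_j\psi_j^T$.
- Run $r$ rounds, each with $m$ unused rows of $Y$. A row $y^T$ *votes* for $j$ if $(y^T\Omega\psi_j)^2\ge\theta|\psi_j|_\Omega^2$. At the end of the round, double every $\gamma_j$ that received at least $m/4$ votes.

Starting from $K=0$, run stages $\ell=1,\dots,L$ with $\theta=2^{L-\ell}\cdot16\sigma^2/M$. Then repeat $L$ times: record $K$, halve it, and run a stage with $\theta=16\sigma^2/M$. Keep the recorded matrix of smallest effective width.

Run this procedure on each half of the tasks. Fit each half by (4), using the features obtained from the other half.

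### 4.3 Both whitening and multiple tasks are needed

**Theorem 4.4.** *(i) There is a class of $M$ functions and a teacher with $n=k=2$, $\kappa=\sigma=1$ and $\|F_0\|^2=2$ for which the following holds with probability tending to one as $M\to\infty$. For every $c>0$, every global minimizer of $\mathcal L_{\rm features}$ has*

$$\|WH-F_0\|^2\ge\frac1{16\sqrt M}.$$

*(ii) Fix any constant $B$. Consider the problem whose input is a finite class, an integer $k$, and the first output of a noiseless $k$-unit teacher with $\kappa\le2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, with probability $2/3$, a network with at most $Bk$ units and training MSE below $1/M$.*

On the example in (i), the whitening loss gives error $O(\log M/M)$. In (ii), suppose that all outputs are given instead. Algorithm 1 and pruning then fit them all with $O(k)$ units and MSE $O(kc)$, in a number of steps logarithmic in $1/c$ (see Appendix B). Fitting all the tasks is thus easier than fitting the first one alone. The two constructions adapt single-task lower bounds [28, 12].

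## 5 Target whitening across tasks

The whitening studied in [3] acts across tasks. To combine it with ours, define

$$\tilde Y=(Y\Omega Y^T+cI)^{-1/2}\,Y .$$

**Algorithm 3.** Run Algorithm 1 on the targets $\tilde Y$ with regularization constant $1/4$, recomputing $\tilde Y$ before each step. Then prune and fit the original targets.

**Theorem 5.1.** *Suppose that $\|Y-F\|^2\le c$ for some network $F$ with $k\ge1$ units. Algorithm 3 stops within $16n\log(1+\|Y\|^2/c)$ steps. Its output has expected width at most $8k+10$ and expected training MSE at most $9\kappa k^2c$.*

The width no longer depends on $\kappa$, and the perturbation $Y-F$ may be adversarial. For noiseless targets, $c$ can be arbitrarily small. Any accuracy is then reached with $O(k)$ units, and $\kappa$ enters only through a logarithm in the running time.

For perturbed targets, the linear dependence of the error on $\kappa$ is unavoidable.

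**Theorem 5.2.** *Fix constants $B$ and $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for finite classes, under the hypothesis of Theorem 5.1, returns with probability $2/3$ at most $Bk$ units with training MSE at most $\kappa^{1-\delta}(Mp)^Bc$.*

## 6 Conclusion

Under a whitening loss, the UFM formula is the unconstrained case of an inequality that holds for every class of features and at every stationary point. The diversity of the tasks replaces the conditions on the features that single-task theory needs. This yields optimal rates, and a computational advantage of multi-task over single-task training.

Three questions remain open. First, is there a single loss whose stationary points all achieve the bound of Theorem 4.3? Second, how many random tasks are necessary? Our hardness results concern worst-case output weights and networks with few units, so they do not settle this. Third, for which infinite classes can the search over one unit be done efficiently?

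## References

1. D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. 2020.
2. C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. *PNAS*, 2021.
3. G. Andriopoulos, S. J. Basnet, J. Guevara, L. Guo, K. Ross. Neural multivariate regression: qualitative insights from the unconstrained feature model. arXiv:2505.09308, 2025.
4. G. Andriopoulos, Z. Dong, L. Guo, Z. Zhao, K. Ross. The prevalence of neural collapse in neural multivariate regression. *NeurIPS*, 2024.
5. A. Rangamani, A. Unal. Deep neural regression collapse. arXiv:2603.23805, 2026.
6. C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule. arXiv:2609.39464, 2026.
7. P. Súkeník, C. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. 2025.
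8. J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks. *JMLR*, 2024.
9. K. Lounici, M. Pontil, S. van de Geer, A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.
10. A. Das, D. Kempe. Submodular meets spectral. *ICML*, 2011.
11. Y. Eldar, H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inf. Theory*, 2010.
12. D. Foster, H. Karloff, J. Thaler. Variable selection is hard. *COLT*, 2015.
13. Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
14. A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.
15. J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.
16. G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. 2025.
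17. M. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.
18. D. Wipf, B. Rao. An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Process.*, 2007.
19. M. Davies, Y. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inf. Theory*, 2012.
20. K. Lee, Y. Bresler, M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inf. Theory*, 2012.
21. A. Fengler, S. Haghighatshoar, P. Jung, G. Caire. Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inf. Theory*, 2021.
22. R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. arXiv:1810.06793, 2018.
23. A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. arXiv:1811.01885, 2018.
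24. B. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
25. M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
26. M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
27. A. Kulesza, B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
28. Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.
29. R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
30. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
31. M. Bellare, S. Goldwasser, C. Lund, A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

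## A Proof of Theorem 3.2

**Lemma A.1.** *For every $H$ and every $k$-unit network $F$,*

$$\|Y\|_\Omega^2\le\|Y-F\|_\Omega^2+\rho\,\kappa k.$$

*Proof.* Write $F=A\Phi$, where $\Phi$ has rows $\phi_i^T$. Since $A^TA\succeq I/\kappa$,

$$\sum_i|\phi_i|_\Omega^2=\|\Phi\Omega^{1/2}\|^2\le\kappa\|F\|_\Omega^2.$$

This holds for every $\Omega$, because $A$ and $\Omega$ act on opposite sides of $\Phi$. By the definition of $\rho$ and Cauchy–Schwarz,

$$\langle Y,F\rangle_\Omega=\sum_ia_i^TY\Omega\phi_i\le\sqrt\rho\sum_i|\phi_i|_\Omega\le\sqrt{\rho\kappa k}\,\|F\|_\Omega.$$

Substitute this into

$$\|Y\|_\Omega^2=\|Y-F\|_\Omega^2+2\langle Y,F\rangle_\Omega-\|F\|_\Omega^2\tag{6}$$

and use $2ab-b^2\le a^2$. ∎

At a stationary network, (4) gives $\mathrm{MSE}+c\,d_{\rm eff}=\|Y\|_\Omega^2$. Since $\rho\le c$ and $\Omega\preceq I$, the lemma proves (5).

For any network $F=W'H'=\sum_iw_ih_i^T$, we also have

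$$2\langle Y,F\rangle_\Omega\le2\sqrt c\sum_i|w_i||h_i|\le\|W'\|^2+c\|H'\|^2.$$

With (6), this proves the second claim.

Now suppose that every vector is a unit. By the Eckart–Young theorem and $\kappa\ge1$, the right-hand side of (5) is at least

$$\min_k\Big\{\sum_{i>k}\lambda_i+ck\Big\}=\sum_i\min\{\lambda_i,c\}.$$

A truncated singular value decomposition has $\kappa=1$ and attains this value.

Stationarity says that $Q=c\Omega-\Omega Y^TY\Omega$ satisfies $Q\succeq0$ and $\operatorname{tr}(QK)=0$. Let $e$ be a normalized eigenvector of $\Omega$ with eigenvalue $\omega<1$. Then $e^TQe=0$, that is, $\omega|Ye|^2=c$. If $P$ projects onto the range of $K$, it follows that

$$\|Y\|_\Omega^2=c\operatorname{rank}K+\|Y(I-P)\|^2\ge\sum_i\min\{\lambda_i,c\}.$$

Thus (5) is an equality. ∎

## B Proofs of Theorem 3.3 and Lemma 3.4

**Theorem 3.3(i).** We first show that each step lowers $J$ by at least $c/4$.

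By the Sherman–Morrison formula, step 1 lowers $\|Y\|_\Omega^2$ by half the score of $\phi$. It raises $\log\det(I+K)$ by $\log2$. So $J$ falls by at least $(1-\log2)c$.

For step 2, every $\lambda\ge0$ satisfies

$$\frac1{1+2\lambda/3}-\frac1{1+\lambda}\le\frac{\lambda}{2(1+\lambda)^2},\qquad \log\frac{1+\lambda}{1+2\lambda/3}\ge\frac{\lambda}{3(1+\lambda)}.$$

Summing over an eigenbasis of $K$ shows that $J$ changes by at most $\|W\|^2/2-c\,d_{\rm eff}/3\le-2c/3$.

Put $\Delta=\|Y-F\|^2$ and $g=\|Y\|_\Omega^2-\Delta$. Lemma A.1 gives $\rho\ge g/(\kappa k)$. While $g>2c\kappa k$, the algorithm therefore takes step 1, and $g$ falls by at least $g/(4\kappa k)$. After $N_0\le\lceil4\kappa k\log(2+\|Y\|^2/c)\rceil$ steps we thus have

$$J\le\Delta+2c\kappa k+cN_0.$$

Since $J\ge0$, at most $4J/c$ further steps are possible. ∎

At termination, Lemma A.1 and (4) give $\|Y\|_\Omega^2\le\Delta+2c\kappa k$ and $d_{\rm eff}\le2\Delta/c+4\kappa k+2$. With $\Delta=0$, these are the bounds quoted after Theorem 4.4.

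**Theorem 3.3(ii).** As a function of $(g_1,\dots,g_p)$, the loss is real analytic and tends to infinity at infinity. By Łojasiewicz's theorem, the flow converges to a critical point. It has the form

$$\dot g_j=2g_jq_j,\qquad q_j=|Y\Omega\psi_j|^2-c|\psi_j|_\Omega^2.$$

Hence $g_j$ never vanishes. If $q_j$ had a positive limit, $|g_j|$ would be unbounded. So $\rho\le c$ at the limit. There we also have $\|W\|^2-c\,d_{\rm eff}=\sum_jg_j^2q_j=0$. ∎

**Lemma 3.4.** Expanding in principal minors gives $\sum_T\det(H_TH_T^T)=\det(I+K)$. Append a row $v^T$ to $H$, apply the same identity, and subtract:

$$\sum_T\det(H_TH_T^T)\,|(I-P_T)v|^2=\det(I+K+vv^T)-\det(I+K)=\det(I+K)\,v^T\Omega v.$$

This holds for all $v$, so $\mathbb E(I-P_T)=\Omega$. The sampled rows are linearly independent, so $|T|=\operatorname{tr}P_T$. The remaining claims follow by linearity. ∎

## C Proofs of Theorem 4.1 and Corollary 4.2

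**The oracle inequality.** Fix $F$ and put

$$E=Y-F,\qquad \Delta=\|F-F_0\|^2,\qquad s=\kappa k,\qquad u^2=2\nu(d_{\rm eff}+k)+2\Delta.$$

If $P$ projects onto the span of $j$ units, then $\|EP\|^2\le2\nu j+2\Delta$. By Lemma 3.4,

$$\operatorname{tr}\big(E(I-\Omega)E^T\big)=\mathbb E_T\|EP_T\|^2\le u^2.\tag{7}$$

The rows of $F(I-P_T)$ lie in the span of $|T|+k$ units. Applying Cauchy–Schwarz twice gives

$$|\langle F,E\rangle_\Omega|=\big|\mathbb E_T\langle F(I-P_T),E\rangle\big|\le u\|F\|_\Omega.$$

Lemma A.1 says that $\|F\|_\Omega^2+2\langle F,E\rangle_\Omega\le2cs$. Therefore

$$\|F\|_\Omega\le2u+\sqrt{2cs}.\tag{8}$$

Next, $W=(F+E)\Omega H^T$. The matrix $\Omega K\Omega=\Omega-\Omega^2$ is bounded above by both $\Omega$ and $I-\Omega$. So (7) and (8) give $\|W\|\le3u+\sqrt{2cs}$. By near-stationarity and $c\ge144\nu$,

$$c\,d_{\rm eff}\le36u^2+8cs+2c\le\tfrac c2(d_{\rm eff}+k)+72\Delta+10cs.$$

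Hence $c\,d_{\rm eff}\le144\Delta+21cs$, and then $u^2\le4\Delta+cs/3$. Finally,

$$\mathbb E_T\|YP_T-F\|^2=\mathbb E_T\|EP_T\|^2+\|F\|_\Omega^2\le9u^2+4cs\le36\Delta+7cs.$$

Thus $\mathbb E_T\|YP_T-F_0\|^2\le74\Delta+14cs$. Jensen's inequality gives the same bound for $WH=\mathbb E_TYP_T$. Adding the bound on $c\,d_{\rm eff}$ proves the claim.

**The noise level of a finite class.** For a fixed projector of rank at most $s$, Gaussian concentration gives $\|GP\|\le\sigma M^{-1/2}(\sqrt{ns}+t)$ with probability at least $1-e^{-t^2/2}$. Take $t^2=2s\log(2p/\delta)$. There are at most $p^s$ spans for each $s$, and the failure probabilities sum to at most $\delta$. Squaring gives the stated bound.

**The noise level of ReLU neurons.** We use the fact that $q$ polynomials of degree at most four in $N$ variables have at most $(Cq)^N$ sign vectors in $\{-,0,+\}^q$ [29].

The quantity $\|GP\|$ is the maximum of $\langle G,U\rangle$ over norm-one networks $U$ on the given $s$ units. By Sauer's lemma, $s$ neurons have at most $(M+1)^{s(D+1)}$ activation patterns on the sample. Once the pattern is fixed, the entries $U_e$ of a network are quadratic polynomials in $s(n+D+1)$ parameters.

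Consider the polynomials $U_e$ and $U_e^2-t^2\|U\|^2$, where $t$ ranges over the multiples of $1/(nM)$ in $[0,1]$. Their signs determine each entry of $U/\|U\|$ to within $1/(nM)$. So the norm-one networks have an $(nM)^{-1/2}$-net whose log-cardinality is at most $Cs(n+D)\log(2nM)$.

Apply the Gaussian tail bound on this net, with total failure probability $\delta2^{-s-1}$. The discretization error is at most $(nM)^{-1/2}\|G\|$. With probability $1-\delta/2$, this is at most $\sigma M^{-1/2}(1+\sqrt{2\log(2/\delta)})$. A union bound over $s$ finishes the proof. ∎

**Corollary 4.2.** Let $f_0$ be the teacher. By Theorem 4.1 and Markov's inequality, with probability at least $0.95$ the pruned network $f$ has at most $s=\lceil C\kappa k\rceil$ units and empirical squared distance at most $Cc\kappa k$ from $f_0$.

Consider the sets $Z=\{x:|f(x)-f_0(x)|^2>t\}$, over all $s$-unit networks $f$ and all $t$. By the counting argument above, their growth function satisfies $\log\Pi(2M)\le Cs(n+D)\log(2M)$. The relative Vapnik–Chervonenkis inequality [30, Theorem 5.1] gives, with probability at least $0.95$ and for all these sets,

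$$\mathbb P(Z)\le2\mathbb P_M(Z)+C(1+\log\Pi(2M))/M,$$

where $\mathbb P_M$ is the empirical distribution. After projection onto the ball, the squared error is at most $\min\{|f-f_0|^2,4R^2\}$. Integrating over $t\in[0,4R^2]$ proves the corollary. ∎

## D Proof of Theorem 4.3

Put $v=\sigma^2/M$, $K_*=\sum_i\phi_i\phi_i^T$ and $w_i=|\phi_i|_\Omega^2$. One run uses $2Lrm=O(\log^3(pS))$ tasks.

Given the past, the votes for a fixed $j$ in a round are independent. Let $\mathcal G$ be the event that, in every round and for every $j$, the fraction of votes is within $1/8$ of its conditional mean. By Hoeffding's inequality,

$$\mathbb P(\mathcal G^c)\le4pLr\,e^{-m/32}\le1/(S+p).$$

**Lemma D.1.** *Suppose that $\mathcal G$ holds and a stage starts with $w_i\le2\theta$ for all $i$. Then it ends with $w_i\le\theta$ for all $i$, and it increases $\log\det(I+K)$ by at most $65\Lambda k$.*

*Proof.* We first show that true units receive enough weight. For an unused task $y$, and $\phi_i\neq0$,

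$$y^T\Omega\phi_i=w_i(\xi_i+a),$$

where $a$ depends only on the past, the noise and the other coordinates of $\xi$. The density bound gives $|\xi_i+a|\ge1$ with probability at least $1/2$. Votes are unchanged when a unit is rescaled. So if $w_i>\theta$, each task votes for this unit with probability at least $1/2$, and on $\mathcal G$ its weight is doubled.

Within a stage, $K$ increases and $w_i$ decreases. If $w_i>\theta$ at the end, the weight was doubled in all $r$ rounds, so that $K\succeq2\phi_i\phi_i^T/|\phi_i|^2_{\Omega_0}$. But $K\succeq\gamma\phi\phi^T$ implies $|\phi|_\Omega^2\le1/\gamma$. This gives $w_i\le\theta$, a contradiction.

We next show that every doubled unit makes progress, whether or not the teacher uses it. If $\gamma_j$ is doubled, its conditional mean fraction of votes is at least $1/8$. By Markov's inequality,

$$\frac18\le\frac{\Lambda\,\psi_j^T\Omega K_*\Omega\psi_j+v|\Omega\psi_j|^2}{\theta|\psi_j|_\Omega^2}.$$

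Since $\theta\ge16v$ and $\Omega^2\preceq\Omega$,

$$\psi_j^T\Omega K_*\Omega\psi_j\ge\frac{\theta}{16\Lambda}|\psi_j|_\Omega^2.\tag{9}$$

Let $V=\sum_{j\text{ doubled}}\gamma_j\psi_j\psi_j^T$ be the increment of $K$ in the round, and put $Z=\Omega^{1/2}V\Omega^{1/2}$. Since $V\preceq K$, we have $Z\preceq I$. The new matrix $\Omega'$ therefore satisfies

$$\Omega-\Omega'=\Omega^{1/2}Z(I+Z)^{-1}\Omega^{1/2}\succeq\tfrac12\Omega V\Omega.$$

By (9), the potential $\operatorname{tr}(\Omega K_*)=\sum_iw_i$ falls by at least $\theta\operatorname{tr}Z/(32\Lambda)$. Meanwhile the log-determinant rises by $\log\det(I+Z)\le\operatorname{tr}Z$.

The potential is nonnegative and starts at no more than $2k\theta$. So all rounds together add at most $64\Lambda k$ to the log-determinant. The initial weights add at most $\sum_j\gamma_j|\psi_j|^2_{\Omega_0}=1$. ∎

On $\mathcal G$, the hypothesis of the lemma holds at every stage, by induction. Initially $w_i\le Sv$. In the first $L$ stages, the threshold is halved each time. In the remaining stages, halving $K$ at most doubles each $w_i$. Every recorded matrix thus has $w_i\le16v$ for all $i$.

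By concavity of the logarithm, halving $K$ lowers $\log\det(I+K)$ by at least $d_{\rm eff}/2$. The log-determinant starts at zero, stays nonnegative, and gains at most $130L\Lambda k$ over all stages. Hence one of the $L$ recorded matrices has $d_{\rm eff}\le260\Lambda k$.

Now take a task $y=f+g$ from the other half, with signal $f$ and noise $g$. It is independent of the selected $\Omega$, so

$$\mathbb E\big[\,|(I-\Omega)y-f|^2\,\big|\,\Omega\big]=\mathbb E\big[\,|\Omega f|^2\,\big|\,\Omega\big]+v\operatorname{tr}(I-\Omega)^2\le\Lambda\sum_iw_i+v\,d_{\rm eff}.$$

On $\mathcal G$, this is at most $276\Lambda kv$. It is always at most $(\Lambda kS+p)v$, since $\Omega\preceq I$ and $\operatorname{rank}K\le p$. So $\mathcal G^c$ contributes at most $\Lambda kv$. Summing over the $n$ tasks proves the theorem. ∎

## E Proofs of Theorems 4.4, 5.1 and 5.2

**Theorem 4.4(i).** Let $M>4$ and $\sin\alpha=M^{-1/4}$. Take the units $\psi_\pm=e_1\cos\alpha\pm e_2\sin\alpha$ and $\psi_j=e_j$ for $3\le j\le M$. The teacher is $F_0=a_+\psi_+^T+a_-\psi_-^T$, where $a_+,a_-$ are orthonormal in $\mathbb R^2$.

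We have $|w|^2+c|h|^2\ge2\sqrt c\,|w||h|$, with equality after rescaling. So a global minimizer of (2) predicts $\hat F=\sum_j\beta_j\psi_j^T$, where the $\beta_j\in\mathbb R^2$ minimize

$$\|\hat F-Y\|^2+2\sqrt c\sum_j|\beta_j|.$$

If $c\le1/M$, then $|\beta_j|\ge(|Ge_j|-M^{-1/2})_+$ for $j\ge3$. By the law of large numbers, the sum of the squares of these lower bounds converges to a positive constant.

Now let $c>1/M$, and suppose that $\|\hat F-F_0\|\le M^{-1/4}/4$. The smallest singular value of $[\psi_+\ \psi_-]$ is $\sqrt2\sin\alpha$, so $|\beta_\pm-a_\pm|\le1/4$. The angle between $\beta_+$ and $\beta_-$ is then at least $60^\circ$. Subtracting the optimality conditions $(Y-\hat F)\psi_\pm=\sqrt c\,\beta_\pm/|\beta_\pm|$ gives

$$|(Y-\hat F)e_2|\ge\frac{\sqrt c}{2\sin\alpha}\ge\frac{M^{-1/4}}2.$$

This forces $|Ge_2|\ge M^{-1/4}/4$. That event does not depend on $c$, and its probability tends to zero. ∎

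**Theorem 5.1.** Consider the nonnegative potential

$$\tilde J(K)=\log\det(I+Y\Omega Y^T/c)+\tfrac14\log\det(I+K).$$

By concavity of the log-determinant, its change in one step is at most the change of $J$ for the current targets $\tilde Y$ and constant $1/4$. By Appendix B, each step lowers it by at least $1/16$. Its initial value is at most $n\log(1+\|Y\|^2/c)$, which bounds the number of steps.

At termination, put $Z=Y\Omega^{1/2}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $ZZ^T$. Since $F\Omega^{1/2}$ has rank at most $k$, we have $\sum_{l>k}\mu_l\le c$. Hence

$$\|\tilde Y\|_\Omega^2=\sum_l\frac{\mu_l}{\mu_l+c}\le k+1.$$

Near-stationarity and (4) give $d_{\rm eff}\le8(k+1)+2$.

Put $u_i=\Omega^{1/2}\phi_i$. Every score for $\tilde Y$ is at most $1/2$, so

$$\min_b\big\{|u_i-Z^Tb|^2+c|b|^2\big\}=|u_i|^2-u_i^TZ^T(ZZ^T+cI)^{-1}Zu_i\ge\tfrac12|u_i|^2.$$

Take $b=A(A^TA)^{-1}e_i$. Then $F^Tb=\phi_i$ and $|b|^2\le\kappa$. Since $\|Y-F\|^2\le c$, the expression in braces is at most $2c\kappa$. Thus $|u_i|\le2\sqrt{c\kappa}$, and

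$$\|Y\|_\Omega\le\sum_i|u_i|+\sqrt c\le3k\sqrt{c\kappa}.$$

Lemma 3.4 completes the proof. ∎

**Theorems 4.4(ii) and 5.2.** We use the following result of [31]. For every constant $B\ge1$, given subsets of $\{1,\dots,M\}$ and an integer $k$, it is NP-hard to distinguish two cases:

- some $k$ of the sets partition $\{1,\dots,M\}$;
- every cover uses more than $Bk$ sets.

Let the class consist of the indicator functions of the sets. In the first case, let $S_1,\dots,S_k$ be a partition. For $0<\varepsilon\le1$, consider the teacher with outputs

$$(1,\ \varepsilon\mathbf 1_{S_1},\ \dots,\ \varepsilon\mathbf 1_{S_k}).$$

Its output directions are $a_i=(e_0+\varepsilon e_i)/\sqrt{1+\varepsilon^2}$, so $\kappa\le1+\varepsilon^{-2}$.

The first output is the constant one, and can be written down without knowing the partition. A network that fits it with MSE below $1/M$ must use sets that form a cover, because an uncovered example contributes $1/M$. Whether the returned sets form a cover of size at most $Bk$ can be checked directly. Taking $\varepsilon=1$ proves Theorem 4.4(ii).

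For Theorem 5.2, give the algorithm the targets $(1,0,\dots,0)$ and $c=\varepsilon^2$. In the first case, the teacher above satisfies $\|Y-F\|^2=c$. The promised MSE is at most $2\varepsilon^{2\delta}(Mp)^B$. For a suitable inverse-polynomial $\varepsilon$, this is below $1/M$, so the algorithm would again distinguish the two cases. ∎
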